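# Inference on the change point at every jump size: the exact law of plug in least squares and its Brownian approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the jump in a mean shift model does not vanish, the error of the least squares change point estimator behaves like the *argmax* of a two sided random walk. This law goes back to Hinkley (1970). It is usually simulated, or replaced by the Brownian law derived for vanishing jumps. We determine it for an arbitrary noise distribution, in finite samples and in the limit. The limiting probabilities are the values at the integers of a unimodal density, each half of which has an explicit Laplace transform. We then show that the Brownian approximation does not need a vanishing jump. For Gaussian noise, at every jump size and every confidence level, the Brownian margin of error rounded upwards is valid and exceeds the exact margin by at most two observations. For any noise with a bounded density and four moments, the two margins differ by a bounded number of observations, uniformly in the jump size. None of the results depends on the dimension.

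*Keywords: change point, exact distribution, non-vanishing jump, confidence interval, fluctuation theory.*

## 1 Introduction

The estimated date of a shift in a long record is of limited use without a margin of error. This article concerns the distribution from which that margin is computed. Let

$$
x_t=\begin{cases}\theta_1^0+\varepsilon_t,& t=1,\dots,\tau^0,\\ \theta_2^0+\varepsilon_t,& t=\tau^0+1,\dots,T,\end{cases}\tag{1.1}
$$

where the $\varepsilon_t\in\mathbb R^p$ are i.i.d. Write $\eta^0=\theta_1^0-\theta_2^0$ for the jump vector and $\xi=\|\eta^0\|_2$ for its size. Given values $\theta_1,\theta_2$ for the two means, the plug in least squares estimator $\tilde\tau$ is the smallest minimizer over $0\le\tau\le T$ of

$$
Q(\tau)=\sum_{t\le\tau}\|x_t-\theta_1\|_2^2+\sum_{t>\tau}\|x_t-\theta_2\|_2^2 .
$$

Kaul, Fotopoulos, Jandhyala and Safikhani [19] show that sufficiently accurate estimates of the means give $\tilde\tau$ the same limiting distributions as the true means, even when $p\gg T$. There are two such distributions. For centered noise with covariance $\Sigma$, let $d=\xi^2/(\eta^{0\top}\Sigma\eta^0)^{1/2}$ be the standardized jump. Let $Y_k$, $k\in\mathbb Z$, be the walk with $Y_0=0$ and increments $1/2+\eta^{0\top}\varepsilon_t/\xi^2$, and let $W$ be a two sided Brownian motion. The error $\tilde\tau-\tau^0$ is approximated by

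$$
\omega=\operatorname*{argmax}_{k\in\mathbb Z}\,(Y_k-k_+)\qquad\text{or}\qquad \zeta=\operatorname*{argmax}_{t\in\mathbb R}\,\{W(t)/d-|t|/2\},\tag{1.2}
$$

according as the jump is fixed or vanishing.

The law of $d^2\zeta$ is explicit and free of parameters [25]. If $c_\alpha$ is the upper $\alpha$ point of $d^2|\zeta|$, so that $c_{0.05}\approx11.03$, it gives the margin $c_\alpha/d^2$. Rounded upwards, this is the standard interval of Bai [4, 5], which is routinely applied to jumps of all sizes. The article [19] leaves two questions about the fixed jump case. It has no analytical form for the law of $\omega$, and so simulates it. It also expects the Brownian interval to be conservative for a fixed jump, yet observes undercoverage.

The first question has a long history. Hinkley [15] found $P(\omega=0)$ and computed the other Gaussian probabilities numerically. Bounds and approximations are given in [9, 17]. For Gaussian noise, Fotopoulos, Jandhyala and Khapalova [12] give a computable expression. It appears to treat the positive part of a one sided maximum as exponential, which for Gaussian steps is an approximation; nothing below depends on this point. In general, Spitzer's identity describes each side of the walk separately. The difficulty is the event that one maximum exceeds the other, which leaves a further inversion integral.

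Much of the later literature avoids the law of $\omega$ through resampling [2, 7, 10], inversion of likelihood ratio tests [14, 23], or permutations [16]. Hansen [14] shows that likelihood ratio sets calibrated for small jumps are conservative under Gaussian errors. That concerns the height of the maximum, which can only decrease when a Brownian path is sampled on a grid. Its location has no such monotonicity, and we know of no corresponding result for Bai's interval.

Our first contribution is to carry out the comparison of the two maxima in closed form. For every noise distribution with mean zero, and every $k\ge0$,

$$
P(\omega=k)=q\sum_{m=0}^\infty\frac{(-1)^m}{m!}\,\nu^{*m}([0,k]),\qquad \nu(dx)=\sum_{n\ge1}\frac1nP(Y_n\in dx,\ 0<Y_n\le n),\tag{1.3}
$$

where $q=\exp\{-\sum_n n^{-1}P(Y_n\notin(0,n])\}$. There is a mirror formula for $k<0$, and a finite sample version that needs no moments.

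Our second contribution settles the second question. Let $g$ be the density of $\zeta$. For Gaussian noise, every $d>0$ and every $k\ge1$,

$$
g(k+1)\le P(\omega=k)\le g(k-\tfrac12).\tag{1.4}
$$

Bai's interval is therefore conservative at all jump sizes and all levels, and wastes at most two observations on each side. The rounding is essential. Outside the Gaussian case, under mild conditions, the exact margin is $c_\alpha/d^2+O(1)$ uniformly in $d$. Overshoot and skewness, each of which might be expected to contribute order $1/d$ observations, both cancel.

The following ideas are borrowed. Formula (1.3) was suggested by the work of Abramson and Evans [1] on Lipschitz minorants of Lévy processes, where the continuous analogue of $\nu$ appears. Factorizations of a walk along a cone go back to [20]. That a maximum plus an overshoot is nearly exponential underlies Siegmund's corrected diffusion approximations [22]. We also use Karlin's total positivity arguments [18] and the Pick function method of Bondesson [8]. The cancellation of skewness in symmetric intervals is familiar from regular problems [13].

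The results concern mean shifts with serially independent noise. The finite sample statements require plug in values that are fixed or independent of the data. Section 2 gives the exact distribution, Section 3 compares the two regimes, and Section 4 constructs confidence intervals. Proofs are in Appendix A, and the classical results they use are in Appendix B.

*Notation.* For a finite signed measure $\mu$, $\exp^*(\mu)=\delta_0+\sum_{m\ge1}\mu^{*m}/m!$. For a locally finite measure on $[0,\infty)$ this series converges on bounded sets. We write $\hat f(\lambda)=\int_0^\infty e^{-\lambda x}f(x)\,dx$, and similarly for measures. The coefficient of $z^n$ in $F$ is $[z^n]F$. The standard normal density and distribution function are $\phi$ and $\Phi$.

## 2 Assumptions and the exact distribution

**Condition A (on the noise and the plug in values).** *The vectors $\varepsilon_t$ are i.i.d. The values $\theta_1,\theta_2$ are non-random, and $\eta=\theta_1-\theta_2$ satisfies $\eta^\top\eta^0>0$.*

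Estimates from an independent sample are covered by conditioning. Extend the noise to all integer times and put

$$
y_t=\frac{\eta^\top\{\theta_1^0-(\theta_1+\theta_2)/2+\varepsilon_{\tau^0+t}\}}{\eta^\top\eta^0},\qquad Y_0=0,\quad Y_k-Y_{k-1}=y_k .
$$

Expanding the squares gives $Q(\tau^0)-Q(\tau^0+k)=2\eta^\top\eta^0\,(Y_k-k_+)$. Thus $\tilde\tau-\tau^0$ is the smallest maximizer of $Y_k-k_+$ over $-\tau^0\le k\le T-\tau^0$.

### 2.1 Finite sampling period

For $0<z\le1$ define two measures on $[0,\infty)$ by

$$
\nu_z^+(\cdot)=\sum_{n\ge1}\frac{z^n}nP(Y_n\in\cdot\,,\ 0<Y_n\le n),\qquad \nu_z^-(\cdot)=\sum_{n\ge1}\frac{z^n}nP(n-Y_n\in\cdot\,,\ 0<Y_n\le n).
$$

Define the power series

$$
L(z)=\exp\sum_{n\ge1}\frac{z^n}nP(Y_n>0),\qquad R(z)=\exp\sum_{n\ge1}\frac{z^n}nP(Y_n\le n),
$$

$$
A_k(z)=\begin{cases}\exp^*(-\nu_z^+)\big([0,k]\big),&k\ge0,\\ \exp^*(-\nu_z^-)\big([0,|k|)\big),&k<0.\end{cases}
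$$

**Theorem 2.1 (Exact distribution).** *Suppose Condition A holds. For all $T$ and all $\tau^0,N\in\{0,\dots,T\}$, with $k=N-\tau^0$,*

$$
P(\tilde\tau=N)=\begin{cases}[z^N](LA_k)\cdot[z^{T-N}]R,&k\ge0,\\ [z^N]L\cdot[z^{T-N}](RA_k),&k<0.\end{cases}
$$

The right side involves only the marginal laws of $Y_1,\dots,Y_T$. The noise may be discrete or have no mean, and $\tau^0$ may lie on the boundary.

**Remark 2.1.** Behind the theorem is an identity for a walk staying above a broken line. If $Z$ is an independent exponential variable, integrating (A.2) below against its law gives

$$
\sum_{N\ge0}z^NP(Y_j>j\wedge Z,\ 1\le j\le N)=\exp\sum_{n\ge1}\frac{z^n}nP(Y_n>n\wedge Z).
$$

Sparre Andersen's formula for a straight boundary thus holds unchanged when the boundary breaks at an exponential time.

### 2.2 The limit under a non-vanishing jump

**Condition B (on the drift).** *$E|y_1|<\infty$, and $\vartheta=Ey_1$ lies in $(0,1)$.*

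For centered noise this says that each true mean is closer to its own plug in value than to the other one. The true means give $\vartheta=1/2$.

Under Condition B, $Y_k-k_+\to-\infty$ in both directions. Let $\omega$ be its smallest maximizer on $\mathbb Z$. Then $\tilde\tau-\tau^0=\omega$ whenever $-\tau^0\le\omega\le T-\tau^0$. The noise enters the two sides with opposite signs, so for asymmetric noise the two sides have different laws.

Write $\nu^\pm=\nu_1^\pm$, let $q$ be as in (1.3), and put

$$
f_\pm(x)=q\exp^*(-\nu^\pm)([0,x]),\qquad x\ge0 .
$$

**Theorem 2.2 (Limiting distribution).** *Suppose Conditions A and B hold. Then $q>0$, the measures $\nu^\pm$ are locally finite, and*

$$
P(\omega=k)=qA_k(1),\qquad k\in\mathbb Z .
$$

*These probabilities are non-increasing as $k$ moves away from zero. The function $f_+$ is non-negative and non-increasing, has integral $\vartheta$, and satisfies*

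$$
\hat f_+(\lambda)=\frac q\lambda\exp\Big\{-\sum_{n\ge1}\frac1nE\big[e^{-\lambda Y_n};\,0<Y_n\le n\big]\Big\},\qquad\lambda>0.\tag{2.1}
$$

When $y_1$ has a continuous law, replacing $y_t$ by $1-y_t$ turns $(\omega,f_+,\vartheta)$ into $(-\omega,f_-,1-\vartheta)$ in distribution. Then $P(\omega=\pm k)=f_\pm(k)$, and $f_+,f_-$ are the two halves of a unimodal probability density.

**Corollary 2.1.** *Suppose Conditions A and B hold.*

*(i) $P(\omega>0)\le\vartheta\le P(\omega\ge0)$. In particular, for $\vartheta=1/2$ zero is a median of $\omega$, however skewed the noise.*

*(ii) If $\vartheta=1/2$ and $y_1$ has a continuous law with variance $d^{-2}$, then*

$$
\Big|\,E|\omega|-\frac1{d^2}-\frac14-\frac12\sum_{n\ge1}P\big(Y_n\notin(0,n]\big)\Big|\le\frac12 .
$$

## 3 Comparison of the vanishing and non-vanishing jump size regimes

In this section $\operatorname{var}(y_1)=d^{-2}$, and $g$ is the density of

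$$
\zeta=\operatorname*{argmax}_{t\in\mathbb R}\{W(t)/d+\vartheta t-t_+\}.
$$

For $\vartheta=1/2$ this agrees with (1.2). The exact margin of error is

$$
m_\alpha=\min\{m\in\{0,1,\dots\}:P(|\omega|>m)\le\alpha\}.
$$

**Theorem 3.1 (Gaussian noise).** *Suppose Conditions A and B hold with $y_1\sim N(\vartheta,d^{-2})$. For every $d>0$ and every integer $k\ge1$,*

$$
g\big(\pm(k+1)\big)\le P(\omega=\pm k)\le g\big(\pm(k-\tfrac12)\big)\le P(k-1<\pm\zeta\le k).\tag{3.1}
$$

*If $\vartheta=1/2$, then for every $\alpha\in(0,1)$,*

$$
\lceil c_\alpha/d^2\rceil-2\le m_\alpha\le\lceil c_\alpha/d^2\rceil,\tag{3.2}
$$

*and for every $T$ and every $\tau^0\in\{0,\dots,T\}$,*

$$
P\big(|\tilde\tau-\tau^0|\le\lceil c_\alpha/d^2\rceil\big)\ge1-\alpha .\tag{3.3}
$$

There is no remainder term, so the bounds also apply at the very small levels needed for simultaneous inference.

**Remark 3.1 (Rounding).** The Brownian interval simulated in [19] is not rounded. Since the error is an integer, it acts as the margin $\lfloor c_\alpha/d^2\rfloor$, which is not conservative. For example, take $\alpha=0.05$ and $d=3.33$. The margin is then zero, and the coverage is $q\le\Phi(d/2)^2<0.91$. This is a source of undercoverage that is present even with known means.

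**Remark 3.2 (Other distributions).** Let $y_1=1/2+w/d$, with $w$ standardized. Validity of the rounded margin for all $d$ and $\alpha$ forces $Ee^{tw}\le e^{t^2/2}$ for all $t$. Indeed, by (B.1),

$$
P(\omega=k)\ge qP(Y_j>j,\ 1\le j\le k)\ge qP(Y_k>k)/k,
$$

whereas $P(|\zeta|>k)=O(e^{-kd^2/8})$. The Cramér rate function of $w$ is therefore at least $x^2/2$, and Legendre duality gives the claim. Laplace noise, for instance, needs a correction. The next theorem shows that at a fixed level the correction is bounded.

**Condition C (on non-Gaussian noise).** *$y_1=1/2+w/d$, where $Ew=0$, $Ew^2=1$, $Ew^4\le K$, and $w$ has a density bounded by $K$.*

**Theorem 3.2 (General noise).** *Suppose Conditions A and C hold, and let $\zeta^*=\operatorname{sign}(\zeta)\lceil|\zeta|\rceil$. For every $d>0$,*

$$
\mathrm{TV}(|\omega|,|\zeta^*|)\le Cd^2,\qquad \mathrm{TV}(\omega,\zeta^*)\le C\big(|Ew^3|\,d+d^2\big),\tag{3.4}
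$$

*where $\mathrm{TV}$ is the total variation distance between the laws and $C$ depends only on $K$. Moreover,*

$$
\sup_{d>0}\big|m_\alpha-c_\alpha/d^2\big|\le C(K,\alpha).\tag{3.5}
$$

The proof also gives $P(\omega=0)=\frac12d^2e^{O(d)}$ as $d\to0$. No continuous distribution function can therefore approximate that of $|\omega|$ to a better order than $d^2$.

## 4 Construction of feasible confidence intervals

When the law of $y_1$ is specified, as in Condition A′ of [19], Theorem 2.2 replaces simulation by a deterministic calculation.

---

**Algorithm 1:** Exact margin of error

**Step 1:** Compute $q$, $\nu^+$ and $\nu^-$ from the laws of the sums $Y_n$.

**Step 2:** For $k=1,2,\dots$, evaluate $A_{\pm k}(1)$ by the exponential series.

**(Output):** The first $m$ with $q\sum_{|k|\le m}A_k(1)\ge1-\alpha$.

---

With $v=\nu^\pm([0,k])$, stopping the series at order $j$ causes an error of at most $e^vv^{j+1}/(j+1)!$. For Gaussian noise, Theorem 3.1 makes even this calculation unnecessary. We state the consequence for estimators that use estimated means.

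**Condition D (on the estimator).** *Consider a sequence of models with standardized jumps $d=d_T\le C$, and estimates $\breve\tau$ and $\hat d$ with $\hat d/d\to1$ in probability. Along every subsequence with $d\to0$, $d^2(\breve\tau-\tau^0)$ converges in law to $\operatorname{argmax}_t\{2W(t)-|t|\}$. Along every subsequence with $d\to d_\infty>0$, $\breve\tau-\tau^0$ converges in law to $\omega$ with $N(1/2,d_\infty^{-2})$ steps.*

For Gaussian noise, the two limits are the conclusion of Theorem 4.2 of [19], under its sparsity and signal conditions. The Gaussian walk also arises with non-Gaussian noise when the jump is spread over many independent coordinates [6].

**Corollary 4.1.** *Under Condition D,*

$$
\liminf_{T\to\infty}P\big(|\breve\tau-\tau^0|\le\lceil c_\alpha/\hat d^{\,2}\rceil\big)\ge1-\alpha .
$$

One closed form interval is thus valid in both regimes, and the user does not have to choose between them.

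## Appendix A Proofs

### A.1 Proofs of Section 2

Let $\rho=\min\{j\ge1:Y_j\le j\}$ and $p_N(x)=P(Y_j>j\wedge x,\ 1\le j\le N)$. Put $Y_j^*=j-Y_j$.

**Lemma A.1.** *For $x\ge0$ and $0<z<1$,*

$$
\{Y_j\le j\wedge x\text{ for some }1\le j\le N\}=\Big\{\rho\le N,\ \min_{\rho\le j\le N}Y_j\le x\Big\},\tag{A.1}
$$

$$
\sum_{N\ge0}z^Np_N(x)=L(z)\exp^*(-\nu_z^+)([0,x]).\tag{A.2}
$$

*For $x>0$,*

$$
\sum_{N\ge0}z^NP(Y_j^*\ge j\wedge x,\ 1\le j\le N)=R(z)\exp^*(-\nu_z^-)([0,x)).\tag{A.3}
$$

*Proof.* If $Y_j\le j\wedge x$, then $\rho\le j$ and $Y_j\le x$. Conversely, a minimizer $j$ of $Y$ over $[\rho,N]$ satisfies $Y_j\le Y_\rho\le\rho\le j$. This proves (A.1).

Let $I_m=\min_{0\le j\le m}Y_j$ and $\beta_z=\sum_n(z^n/n)P(Y_n\in\cdot\,,Y_n\le0)$. Apply (B.2) to the walk $Y_n-n$, with $ze^{it}$ in place of $z$, and apply (B.3) to $Y_n$. By uniqueness of Fourier transforms,

$$
E[z^\rho;\,\rho<\infty,\ Y_\rho\in\cdot\,]=\delta_0-\exp^*(-\beta_z-\nu_z^+),\qquad \sum_{m\ge0}z^mP(I_m\in\cdot)=L(z)\exp^*(\beta_z).
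$$

By (A.1) and the strong Markov property, $\sum_Nz^N\{1-p_N(x)\}$ is the mass that the convolution of these two measures gives to $(-\infty,x]$. The convolution is

$$
L(z)\exp^*(\beta_z)-L(z)\exp^*(-\nu_z^+).
$$

The first term is carried by $(-\infty,0]$ and has mass $1/(1-z)$. The second is carried by $[0,\infty)$. This gives (A.2).

For (A.3), repeat the argument with the stopping time $\min\{j\ge1:Y_j^*<j\}$ and the half line $(-\infty,x)$. Split $\{Y_n^*<n\}$ into $\{Y_n^*<0\}$ and $\{0\le Y_n^*<n\}=\{0<Y_n\le n\}$. ∎

**Proof of Theorem 2.1.** Let $k\ge0$. The point $k$ is the smallest maximizer exactly when

$$
Y_k-Y_{k-j}>j\wedge k\quad(1\le j\le N),\qquad Y_{k+j}-Y_k\le j\quad(1\le j\le T-N).
$$

These two events are independent. Reversing the increments shows that the first has probability $p_N(k)$. The second has probability $[z^{T-N}]R$ by (B.1). Now apply (A.2).

For $k<0$ the conditions are $Y_k-Y_{k-j}>0$ and $j-(Y_{k+j}-Y_k)\ge j\wedge|k|$, over the same ranges of $j$. Apply (B.1) and (A.3). ∎

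**Proof of Theorem 2.2.** Both $Y$ and $Y^*$ have positive drift. By Lemma B.1, $\nu^\pm$ are locally finite, and

$$
q_+=\exp\Big\{-\sum_n\frac{P(Y_n>n)}n\Big\},\qquad q_-=\exp\Big\{-\sum_n\frac{P(Y_n\le0)}n\Big\}
$$

are positive, with $q=q_+q_-$. As $z\uparrow1$ we have $(1-z)R(z)\to q_+$ and $(1-z)L(z)\to q_-$. Also $\nu_z^\pm\to\nu^\pm$ in total variation on bounded sets.

Multiply (A.2), (A.3) and (B.1) by $1-z$, and use Abel's theorem. The argument for Theorem 2.1, with both ranges infinite, gives $P(\omega=k)=qA_k(1)$. The broken line events shrink as $|k|$ grows, which gives the monotonicity.

Let $M$ be an independent copy of $-\min_{n\ge0}Y_n$. Since $\rho<\infty$ almost surely, (A.1) also gives

$$
f_+(x)=q_+\lim_Np_N(x)=q_+P(Y_\rho-M>x).\tag{A.4}
$$

So $f_+$ is non-negative and non-increasing. Take the Laplace transform of (A.2) in $x$, multiply by $1-z$, and let $z\uparrow1$. Dominated convergence gives (2.1).

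Finally, let $H$ be the first strict ascending ladder height of $Y$. Write $\{0<Y_n\le n\}=\{Y_n>0\}\setminus\{Y_n>n\}$ in (2.1). By (B.2),

$$
\hat f_+(\lambda)=q_-\frac{1-Ee^{-\lambda H}}\lambda\exp\Big\{-\sum_n\frac1nE\big[1-e^{-\lambda Y_n};\,Y_n>n\big]\Big\}.\tag{A.5}
$$

The ladder epoch has mean $1/q_-$ by (B.1), so $EH=\vartheta/q_-$ by Wald's identity. Letting $\lambda\downarrow0$ gives $\int f_+=\vartheta$. ∎

**Proof of Corollary 2.1.** Part (i) follows from $\sum_{k\ge1}f_+(k)\le\int f_+\le\sum_{k\ge0}f_+(k)$.

For (ii), (A.5) shows that $2f_+$ is the convolution of the density $P(H>x)/EH$ with a compound Poisson law. Let $M^*=-\min_{n\ge0}Y_n^*$. By (B.4),

$$
2\int xf_+=\frac{EH^2}{2EH}+\sum_n\frac{E[Y_n;Y_n>n]}n=\frac1{d^2}+\frac14-EM+EM^*+\sum_nP(Y_n>n).
$$

In the mirror identity for $f_-$, the terms $EM$ and $EM^*$ change places, so they cancel on adding.

It remains to replace integrals by sums. For non-increasing $f\ge0$,

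$$
\Big|\sum_{k\ge1}kf(k)-\int xf\Big|\le\frac12\int f .
$$

This is immediate for the indicator of an interval starting at zero, and follows in general by mixing. ∎

### A.2 Proofs of Section 3

Put

$$
a=(1-\vartheta)d,\quad b=\vartheta d,\quad\gamma=2bd,\quad\kappa=\sqrt{a^2+2\lambda},\quad z_t(x)=d(x-\vartheta t)/\sqrt t .
$$

Let $Z$ be an independent exponential variable with rate $\gamma$, and define

$$
u(t)=\frac a\pi\int_{a^2/2}^\infty e^{-st}\,\frac{\sqrt{2s-a^2}}s\,ds,\qquad h_0(x)=d\int_x^\infty t^{-3/2}\phi(z_t(x))\,dt .
$$

The function $u$ is convex and decreasing. We shall use the elementary transform

$$
\int_0^\infty e^{-\lambda x}e^{(c^2-a^2)x/2}\,\Phi(-c\sqrt x)\,dx=\frac1{\kappa(\kappa+c)},\qquad c>0.\tag{A.6}
$$

We also use $\ell(s)=\log\{(e^s-1)/s\}$, the cumulant function of the uniform law on $[0,1]$. It is increasing and convex on $\mathbb R$, and analytic in the strip $|\operatorname{Im}s|<2\pi$. On closed substrips, $\ell'$ is bounded, and $\ell'(s)=O(1/|s|)$ as $\operatorname{Re}s\to-\infty$.

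**Lemma A.2.** *We have $\hat u(\lambda)=2a/(\kappa+a)$, and $g(x)=Eu(x+Z)$ for $x>0$. Moreover,*

$$
\hat g(\lambda)=\frac{4ab}{(\kappa+a)(\kappa+a+2b)}=\frac{2ab}\lambda\,e^{-\hat h_0(\lambda)}.\tag{A.7}
$$

*Proof.* The substitution $2s=a^2+r^2$ gives

$$
\hat u(\lambda)=\frac{4a}\pi\int_0^\infty\frac{r^2\,dr}{(r^2+a^2)(r^2+\kappa^2)}=\frac{2a}{\kappa+a}.
$$

Let $\zeta_+$ and $M_+$ be the location and height of the maximum of $(W(t)-at)/d$ over $t\ge0$. The maximum on the negative half line of the process defining $\zeta$ is exponential with rate $\gamma$. Hence $\hat g(\lambda)=E[e^{-\lambda\zeta_+}(1-e^{-\gamma M_+})]$, and (B.5) gives the first expression in (A.7).

The transform of $Eu(x+Z)$ is $\gamma\{\hat u(\lambda)-\hat u(\gamma)\}/(\gamma-\lambda)$. Since $a^2+2\gamma=(a+2b)^2$, it equals the same expression.

Next, $xh_0(x)$ is the probability that $\vartheta t+W(t)/d$ has not reached level $x$ by time $x$. Therefore

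$$
xh_0(x)=1-\Phi(-a\sqrt x)-e^{\gamma x}\Phi(-(a+2b)\sqrt x).
$$

By (A.6), the two expressions in (A.7) have the same logarithmic derivative. Their ratio tends to one as $\lambda\to\infty$, so they are equal. ∎

In the next three lemmas the steps are Gaussian, and $D=\rho-Y_\rho\ge0$ is the overshoot.

**Lemma A.3.** *For all $n\ge1$ and $t\ge0$, $P(D+M>t\mid\rho=n)\ge e^{-\gamma t}$.*

*Proof.* For $x\ge0$, let $\rho_x=\min\{j\ge1:x+Y_j\le0\}$ and $D_x=-(x+Y_{\rho_x})$. Let $\pi_n(x,\cdot)$ be the density of $x+Y_n$ on the event $\{\rho_x\ge n\}$. Let $J$ be independent of $M$, with density proportional to $\pi_n(0,-v)$ for $v>0$.

The walk $Y_j-j$ is an exponential tilt of $Y_j$. Given $\rho=n$, the density of $D$ is therefore proportional to $e^{d^2v}\pi_n(0,-v)$. So $D$ is conditionally stochastically larger than $J$, and it suffices to bound $P(J+M>t)$.

By Lemma B.2, $\pi_n(x,v)/\pi_n(0,v)$ is non-decreasing in $v$. Hence, given $\rho_x=n$, the variable $D_x$ is stochastically smaller than $J$. The same is true given $\rho_x=m>n$, by conditioning on the position at time $m-n$.

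Write $\psi(x)=P(M>x)$. For $x>0$, the strong Markov property at $\rho_x$ now gives

$$
\psi(x+t)\le P(\rho_x<n)+\psi(x)P(J+M>t).
$$

Cramér's estimate gives $\psi(x)\sim ce^{-\gamma x}$ with $c>0$, while $P(\rho_x<n)$ has a Gaussian tail in $x$. Divide by $\psi(x)$ and let $x\to\infty$. ∎

**Lemma A.4.** *Let $u_n=q_+P(\rho>n)$. Then $u_n\le u(n)$ for $n\ge1$.*

*Proof.* Craig's formula for the normal tail reads

$$
\Phi(-a\sqrt t)=\frac1\pi\int_0^{\pi/2}e^{-a^2t/(2\sin^2r)}\,dr=\int e^{-tv}\mu(dv),
$$

where $\mu$ is a measure of mass $1/2$ on $[a^2/2,\infty)$. Since $P(Y_n>n)=\Phi(-a\sqrt n)$, (B.1) gives

$$
U(z):=\sum_{n\ge0}u_nz^n=\exp\int\log\frac{1-e^{-v}}{1-ze^{-v}}\,\mu(dv).
$$

This function is analytic off $[e^{a^2/2},\infty)$. It maps the upper half plane into itself, and $|U|\le1$ on the imaginary axis.

By (A.6) with $c=a$, we also have $\hat u(\lambda)=\exp\int\log\{v/(v+\lambda)\}\,\mu(dv)$, because the logarithmic derivatives and the values at zero agree. Therefore

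$$
U(e^s)=\hat u(-s)B(s),\qquad B(s)=\exp\int\{\ell(-v)-\ell(s-v)\}\,\mu(dv).
$$

This holds for $s<0$, and by continuation for $0<\operatorname{Im}s<\pi$. The factor $B$ is analytic in the strip, and $0<B(s)\le1$ for $s\ge0$. In particular, $U$ has continuous boundary values from above.

For $s>a^2/2$, the boundary value of $\hat u(-s)$ has imaginary part $a\sqrt{2s-a^2}/s$. Lemma B.3(ii) yields

$$
u_n=\frac a\pi\int_{a^2/2}^\infty e^{-ns}B(s)\frac{\sqrt{2s-a^2}}s\,ds\le u(n).\qquad∎
$$

Call $(c_j)_{j\ge0}$ a *moment sequence* if $c_j=\int_{[0,1]}v^j\,m(dv)$ for a finite positive measure $m$.

**Lemma A.5.** *For every Borel set $F$, $\big(P(\rho=j+2,\ D\in F)\big)_{j\ge0}$ is a moment sequence.*

*Proof.* Let $K_n(x,v)$ be the $n$ step density of the centered Gaussian walk with step variance $d^{-2}$, with all intermediate positions restricted to $(0,\infty)$. It is symmetric in $(x,v)$ and totally positive.

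Fix $x\le0$. We show by induction on $r$ that $\det[K_{n_i}(x,w_j)]_{i,j\le r}\ge0$ whenever $1\le n_1<\dots<n_r$ and $0<w_1<\dots<w_r$. Factor out the last $n_1$ steps of each row. With $v_1=x$, the composition formula expresses the determinant as

$$
\int_{0<v_2<\dots<v_r}\det[K_{n_i-n_1}(x,v_j)]_{i,j\ge2}\;\det[K_{n_1}(v_i,w_j)]_{i,j\ge1}\,dv_2\cdots dv_r .
$$

Both factors are non-negative, which completes the induction.

It follows that, for $v>0$,

$$
K_{i+j}(0,-v)=\int_0^\infty K_i(0,w)K_j(-v,w)\,dw
$$

is totally positive in $i,j\ge1$. The Hankel matrices $[K_{i+j}(0,-v)]$ and $[K_{i+j+1}(0,-v)]$ are therefore positive semidefinite. Since

$$
P(\rho=n,\ D\in dv)=e^{-na^2/2}e^{(1-\vartheta)d^2v}K_n(0,-v)\,dv,
$$

the same is true for the sequence in the statement. Lemma B.3(i) applies. ∎

**Proof of Theorem 3.1.** By reflection it suffices to prove (3.1) with the plus sign.

*Upper bound.* By (A.4) and Lemmas A.3 and A.4,

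$$
P(\omega=k)=q_+P(\rho-D-M>k)\le q_+P(\rho>k+Z)=Eu_{k+\lfloor Z\rfloor}\le Eu(k+\lfloor Z\rfloor).
$$

The fractional part of $Z$ is independent of $\lfloor Z\rfloor$ and has mean at most $1/2$. As $u$ is convex and decreasing, Jensen's inequality gives

$$
Eu(k+\lfloor Z\rfloor)\le Eu(k-\tfrac12+Z)=g(k-\tfrac12).
$$

Convexity of $g$ on $(0,\infty)$ gives the last inequality of (3.1).

*Lower bound.* We first compare the transforms of $f_+$ and $g$. In $\hat h_0$, substitute $x=rt$ and use $(2\pi t)^{-1/2}=\pi^{-1}\int_0^\infty e^{-tv^2/2}dv$. With $c=\{d^2(r-\vartheta)^2+v^2\}/2$, we obtain for $s<0$

$$
\hat h_0(-s)=\frac d\pi\int_0^1\!\int_0^\infty\!\int_0^\infty e^{-t(c-sr)}\,dt\,dv\,dr .
$$

The same formula holds for $\hat\nu^+(-s)$, with the integral over $t$ replaced by a sum over $t=1,2,\dots$. Now $1/x-1/(e^x-1)=\ell'(-x)$, and both $f_+$ and $g$ have mass $\vartheta$ on $(0,\infty)$. Hence (2.1) and (A.7) give

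$$
\hat f_+(-s)=\hat g(-s)B_1(s),\qquad \log B_1(s)=\frac d\pi\int_0^1\!\int_0^\infty\{\ell'(sr-c)-\ell'(-c)\}\,dv\,dr .\tag{A.8}
$$

The function $B_1$ is analytic in the strip. Since $\ell$ is convex, $B_1(s)\ge1$ for $s\ge0$.

Next, for $0\le r<r'\le\infty$ and $k\ge1$, (A.4) gives

$$
f_+(k+r)-f_+(k+r')=q_+\sum_{l\ge1}P(\rho=k+l,\ r<l-D-M\le r').
$$

By Lemmas A.5 and B.3(i), this is a moment sequence in $k-1$. Representing measures are unique. Writing $v=e^{-t}$, we conclude that

$$
f_+(k+r)=\int_{(0,\infty]}e^{-(k-1)t}\,m_r(dt),\qquad k\ge1,
$$

where the finite measures $m_r$ decrease with $r$. A possible atom at infinity contributes only when $k=1$. Summing over $k$ and using (A.8),

$$
\hat g(-s)B_1(s)-\int_0^1e^{sx}f_+(x)\,dx=\int_0^1\!\int\frac{e^{s(1+r)}}{1-e^{s-t}}\,m_r(dt)\,dr .\tag{A.9}
$$

Both sides continue analytically from $s<0$ to $0<\operatorname{Im}s<\pi$.

By Lemma A.2, $g(x)=\int e^{-tx}\sigma(t)\,dt$ for a continuous function $\sigma\ge0$, so $\hat g(-s)=\int\sigma(t)(t-s)^{-1}dt$. Near $s=t$, the integrand on the right of (A.9) is $e^{t(1+r)}/(t-s)$ plus an analytic function that is real on the real axis. Stieltjes inversion of (A.9) therefore gives, as measures on $(0,\infty)$,

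$$
B_1(t)\sigma(t)\,dt=\int_0^1e^{t(1+r)}m_r(dt)\,dr\le e^{2t}m_0(dt).
$$

Since $B_1\ge1$, it follows that $f_+(k)\ge\int e^{-(k+1)t}\sigma(t)\,dt=g(k+1)$.

*Margins.* Summing (3.1) gives, for integers $m\ge0$,

$$
P(|\zeta|>m+2)\le P(|\omega|>m)\le P(|\zeta|>m).
$$

This proves (3.2).

Now put $m=\lceil c_\alpha/d^2\rceil$. If $\tau^0\wedge(T-\tau^0)\ge m$, then $|\omega|\le m$ implies $\tilde\tau-\tau^0=\omega$, and (3.3) follows.

If $\tau^0<m$, the error can exceed $m$ only on the right. In that case the maximizer of $Y_n-n$ over all $n\ge0$ also exceeds $m$. By time reversal that maximizer has probabilities $u_n$. The chance of failure is thus at most

$$
\sum_{n>m}u_n\le\int_m^\infty u=P(\zeta_+>m).
$$

For $\vartheta=1/2$, comparing (B.5) at $\theta=\lambda$ with (A.7) shows that $|\zeta|$ has the law of $\zeta_++M_+$. Hence $P(\zeta_+>m)\le P(|\zeta|>m)\le\alpha$. The case $T-\tau^0<m$ is symmetric. ∎

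**Proof of Theorem 3.2.** Constants depend only on $K$. For (3.4) we may assume $d\le1$. Let $\phi_n$ be the density of the standardized sum of $n$ copies of $w$. Then $\nu^\pm$ has density

$$
h_\pm(x)=d\sum_{n\ge x}n^{-3/2}\phi_n(\pm z_n(x)).
$$

Let $\chi$ be the odd function in Lemma B.4, and write

$$
\Delta_\pm:=h_\pm-h_0=\pm S+r_\pm,\qquad S(x)=d\sum_{n\ge x}n^{-2}\chi(z_n(x)).
$$

Since $\chi(0)=0$, a change of variable gives

$$
\|S\|_1\le\sum_nn^{-3/2}\int_{|z|\le d\sqrt n/2}|\chi|\le C|Ew^3|\sum_nn^{-3/2}(1\wedge d^2n)\le C|Ew^3|\,d .
$$

The remainder $r_\pm$ has two parts. The Edgeworth error is at most $Cd\sum_{n\ge x}n^{-5/2}$. The other part is the difference between the sum and the integral of $t\mapsto d\,t^{-3/2}\phi(z_t(x))$ over $t\ge x$. As $z_t(x)$ is monotone in $t$, this function has supremum and total variation at most $Cd\,x^{-3/2}$ on $[x,\infty)$. For $x<1$, its sum and integral are each at most $Cd\,x^{-1/2}$. Hence $|r_\pm(x)|\le Cd\,(x^{-1/2}\wedge x^{-3/2})$, and

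$$
\|\Delta_\pm\|_1\le Cd,\qquad\int_0^\infty(1\wedge d^2x)\,|r_\pm(x)|\,dx\le Cd^2.\tag{A.10}
$$

Restrict $g$ to $(0,\infty)$. By (2.1) and (A.7), $\hat f_\pm=(2q/d^2)\,\hat g\,e^{-\hat\Delta_\pm}$. Letting $\lambda\downarrow0$ gives $2q/d^2=\exp\int\Delta_\pm=e^{O(d)}$. It follows that

$$
f_\pm=g*\exp^*(\Lambda_\pm),\qquad\Lambda_\pm=\int_0^\infty(\delta_0-\delta_x)\,\Delta_\pm(x)\,dx .
$$

The total variation norm of $\Lambda_\pm$ is $O(d)$. Terms of order two and higher in the exponential therefore contribute $O(d^2)$ in $L^1$.

Since $g$ decreases from $g(0)=d^2/2$ and has mass $1/2$, we have $\|g-g(\cdot-x)\|_1\le1\wedge d^2x$. By (A.10), the contribution of $r_\pm$ to the linear term is also $O(d^2)$. Thus, in $L^1$,

$$
f_\pm=g\pm\int_0^\infty\{g-g(\cdot-x)\}S(x)\,dx+O(d^2).
$$

The middle term has norm at most $C|Ew^3|d$, and it cancels in $f_++f_-$.

To pass to the integers, note that the differences $\int_{k-1}^kf_\pm-f_\pm(k)$ are non-negative. Their sum over $k\ge1$ and both signs is $1-P(\omega\ne0)=q=O(d^2)$. This proves (3.4).

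The variable $d^2|\zeta|$ has a fixed density that is positive and continuous at $c_\alpha$. So (3.4) gives the bound in (3.5) for $d\le d_0(K,\alpha)$. For $d>d_0$, Markov's inequality with fourth moments gives

$$
P(|\omega|>m)\le\sum_{n>m}P(|Y_n-n/2|\ge n/2)\le\frac C{d_0^4\,m}.
$$

In this range both $m_\alpha$ and $c_\alpha/d^2$ are bounded. ∎

### A.3 Proofs of Section 4

**Proof of Corollary 4.1.** It suffices to consider subsequences along which $d$ converges. If $d\to0$, the coverage tends to $1-\alpha$ by Slutsky's lemma. If $d\to d_\infty>0$, then $\lceil c_\alpha/\hat d^{\,2}\rceil\ge\lceil c_\alpha/d_\infty^2\rceil$ with probability tending to one, because the ceiling function is lower semicontinuous. Apply (3.2). ∎

## Appendix B Auxiliary results

**Lemma B.1 (Fluctuation identities; [3], [11, Chapters XII and XVIII], [24]).** *Let $S_n$ be a random walk. Let $J$ be an open or closed half line with endpoint zero, and $\rho_J=\min\{n\ge1:S_n\in J\}$. For complex $|z|<1$ and real $t$,*

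$$
\sum_{n\ge0}z^nP(S_1,\dots,S_n\in J)=\exp\sum_{n\ge1}\frac{z^n}nP(S_n\in J),\tag{B.1}
$$

$$
1-E\big[z^{\rho_J}e^{itS_{\rho_J}};\rho_J<\infty\big]=\exp\Big\{-\sum_{n\ge1}\frac{z^n}nE[e^{itS_n};S_n\in J]\Big\},\tag{B.2}
$$

$$
\sum_{n\ge0}z^nEe^{it\min_{0\le j\le n}S_j}=\exp\sum_{n\ge1}\frac{z^n}nEe^{it(S_n\wedge0)}.\tag{B.3}
$$

*Suppose $ES_1>0$. Then $\sum_nn^{-1}P(S_n\le x)<\infty$ for every $x$. Let $M=-\min_{n\ge0}S_n$, and let $H$ be the first strict ascending ladder height. If $ES_1^2<\infty$, then*

$$
EM=\sum_n\frac{E(-S_n)_+}n<\infty,\qquad\frac{EH^2}{2EH}=\frac{ES_1^2}{2ES_1}-EM.\tag{B.4}
$$

*For Gaussian steps, $P(M>x)\sim ce^{-\gamma x}$ with $c>0$, where $\gamma>0$ solves $Ee^{-\gamma S_1}=1$ (Cramér's estimate). For the Brownian variables in the proof of Lemma A.2,*

$$
Ee^{-\lambda\zeta_+-\theta M_+}=\frac{2a}{a+\sqrt{a^2+2\lambda}+\theta/d},\qquad\lambda,\theta\ge0.\tag{B.5}
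$$

**Lemma B.2 (Total positivity; [18]).** *A kernel is totally positive if all its minors, with rows and columns in increasing order, are non-negative. Gaussian transition densities have this property. If $K''(x,v)=\int K(x,w)K'(w,v)\,\mu(dw)$, then*

$$
\det[K''(x_i,v_j)]=\int_{w_1<\dots<w_r}\det[K(x_i,w_j)]\det[K'(w_i,v_j)]\,\mu(dw_1)\cdots\mu(dw_r).
$$

*In particular, composition preserves total positivity.*

**Lemma B.3 (Moments and Pick functions; [26]).**

*(i) A bounded sequence is a moment sequence if and only if $[c_{i+j}]_{i,j\ge0}$ and $[c_{i+j+1}]_{i,j\ge0}$ are positive semidefinite. The representing measure is unique.*

*(ii) Let $U$ be analytic off $[x_0,\infty)$, with $x_0>0$, and real on $(-\infty,x_0)$. Suppose $U$ maps the upper half plane into itself, is bounded on the imaginary axis, and has continuous boundary values from above. Then, for $n\ge1$,*

$$
[z^n]U=\frac1\pi\int_{x_0}^\infty x^{-n-1}\operatorname{Im}U(x+i0)\,dx .
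$$

**Lemma B.4 (Local Edgeworth expansion; [21, Chapter VII]).** *Under Condition C, put $\chi(z)=Ew^3\,(z^3-3z)\phi(z)/6$. For all $n\ge1$,*

$$
\sup_z|\phi_n(z)-\phi(z)-n^{-1/2}\chi(z)|\le C(K)/n .
$$

The constant is uniform over Condition C for the following reason. The Fourier inversion proof uses only $Ew^4$, the bound $\int|Ee^{itw}|^2dt\le2\pi K$, and a bound below one for $\sup_{|t|\ge c}|Ee^{itw}|$. The last bound depends only on $c$ and $K$, since $w$ has unit variance and density at most $K$.

## References

[1] Abramson, J. and Evans, S. N. (2014). Lipschitz minorants of Brownian motion and Lévy processes. *Probab. Theory Related Fields* 158.

[2] Antoch, J., Hušková, M. and Veraverbeke, N. (1995). Change-point problem and bootstrap. *J. Nonparametr. Statist.* 5.

[3] Asmussen, S. (2003). *Applied Probability and Queues*, 2nd ed. Springer.

[4] Bai, J. (1994). Least squares estimation of a shift in linear processes. *J. Time Series Anal.* 15.

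[5] Bai, J. (1997). Estimation of a change point in multiple regression models. *Rev. Econ. Statist.* 79.

[6] Bai, J. (2010). Common breaks in means and variances for panel data. *J. Econometrics* 157.

[7] Bhattacharjee, M., Banerjee, M. and Michailidis, G. (2019). Change point estimation in panel data with temporal and cross-sectional dependence. Preprint.

[8] Bondesson, L. (1992). *Generalized Gamma Convolutions and Related Classes of Distributions and Densities*. Springer.

[9] Borovkov, A. A. (1999). Asymptotically optimal solutions in the change-point problem. *Theory Probab. Appl.* 43.

[10] Cho, H. and Kirch, C. (2022). Bootstrap confidence intervals for multiple change points based on moving sum procedures. *Comput. Statist. Data Anal.* 175.

[11] Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

[12] Fotopoulos, S. B., Jandhyala, V. K. and Khapalova, E. (2010). Exact asymptotic distribution of change-point MLE for change in the mean of Gaussian sequences. *Ann. Appl. Statist.* 4.

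[13] Hall, P. (1988). On symmetric bootstrap confidence intervals. *J. Roy. Statist. Soc. B* 50.

[14] Hansen, B. E. (2000). Sample splitting and threshold estimation. *Econometrica* 68.

[15] Hinkley, D. V. (1970). Inference about the change-point in a sequence of random variables. *Biometrika* 57.

[16] Hore, R. and Ramdas, A. (2026). Conformal changepoint localization. arXiv:2602.06267.

[17] Jandhyala, V. K. and Fotopoulos, S. B. (1999). Capturing the distributional behaviour of the maximum likelihood estimator of a changepoint. *Biometrika* 86.

[18] Karlin, S. (1968). *Total Positivity*. Stanford University Press. See also Karlin, S. (1964). Total positivity, absorption probabilities and applications. *Trans. Amer. Math. Soc.* 111.

[19] Kaul, A., Fotopoulos, S. B., Jandhyala, V. K. and Safikhani, A. (2020). Inference on the change point in high dimensional time series models via plug in least squares. arXiv:2007.01888.

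[20] Mogul'skii, A. A. and Pecherskii, E. A. (1977). On the first exit time out of a semigroup in $\mathbb R^m$ for a random walk. *Theory Probab. Appl.* 22.

[21] Petrov, V. V. (1975). *Sums of Independent Random Variables*. Springer.

[22] Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. *Adv. Appl. Probab.* 11.

[23] Siegmund, D. (1988). Confidence sets in change-point problems. *Internat. Statist. Rev.* 56.

[24] Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.* 82.

[25] Yao, Y.-C. (1987). Approximating the distribution of the maximum likelihood estimate of the change-point in a sequence of independent random variables. *Ann. Statist.* 15.

[26] Akhiezer, N. I. (1965). *The Classical Moment Problem*. Oliver and Boyd.
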